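# The forces that fixed magnetic field coils can imitate in a Vlasov–Poisson plasma

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-dimensional Vlasov–Poisson system driven by finitely many fixed coils, in the magnetostatic model of Knopf and Weber and with no bound on the currents. We determine all smooth force laws that the coils can imitate. Imitation means that one sequence of currents, independent of the plasma, reproduces in the limit every compactly supported classical solution under that law which stays outside the coils. The convergence is in $L^2$, uniformly on a finite time interval. If at least two of the exterior coil fields are linearly independent, a force can be imitated if and only if it does no work, preserves phase space volume and respects the symmetries of the coils. One coil imitates only multiples of its own field. In particular, two circular coils that are not coaxial, coplanar or concentric imitate every smooth magnetic field, and even every smooth magnetic feedback on the local electric field. For such systems we also characterize the compactly supported $C^1$ motions outside the coils that a given plasma can be made to follow approximately.

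*Keywords:* Vlasov–Poisson equation, field coils, approximate controllability, averaging.

*MSC:* 35Q83, 93B05, 49J20, 82D10.

## 1 Introduction

The distribution function $f=f(t,x,v)\ge0$ of a collisionless plasma in an external magnetic field $B=B(t,x)$ obeys the Vlasov–Poisson system
$$\partial_tf+v\cdot\partial_xf+(E_f+v\times B)\cdot\partial_vf=0,\qquad E_f(t,x)=\iint\frac{x-y}{|x-y|^3}f(t,y,v)\,dv\,dy. \tag{1}$$
Here $x,v\in\mathbb R^3$ are position and velocity. The particles generate the electric field $E_f$ themselves, which makes the system nonlinear. For $B=0$, global classical solutions were obtained by K. Pfaffelmoser [23] and by P.-L. Lions and B. Perthame [18].

P. Knopf [14] used $B$ as a control to bring $f(T)$ close to a desired state. Since a laboratory cannot prescribe $B$ point by point, P. Knopf and J. Weber [15] then fixed $N$ coils with Biot–Savart fields $m_i$ and kept only the currents $u_i$ as controls:
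$$B(u)(t,x)=\sum_{i=1}^Nu_i(t)\,m_i(x). \tag{2}$$
They proved existence of optimal currents, optimality conditions, and uniqueness for short times. These results do not say how much is lost when a free field is replaced by $N$ functions of time, or how the loss depends on the number and shape of the coils.

We answer this question for currents of unrestricted size and for motions that stay outside the coils. We compare the coil system with
$$\partial_tf+v\cdot\partial_xf+\big(E_f+F(t,x,v,E_f)\big)\cdot\partial_vf=0, \tag{3}$$
where $F$ is an arbitrary smooth force law. We call $F$ realizable if a single sequence of currents reproduces all such solutions of (3) in the limit. The main results are as follows.

- **At least two independent coils (Theorem 5.3).** $F$ is realizable if and only if $v\cdot F=0$, $\operatorname{div}_vF=0$, and $F$ respects the symmetries of the coil fields.
- **One coil (Theorem 5.4).** Only time-dependent multiples of its own field are realizable.
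- **A given plasma (Theorem 6.2).** Suppose there are at least two independent coils and no symmetry. A compactly supported $C^1$ motion can be followed approximately if and only if it satisfies the renormalized Vlasov equation on average over each velocity sphere.

Thus two circular coils in general position do at least as well, in the limit, as any smooth field that keeps the plasma off the coils. They also produce velocity-dependent forces, and they carry out feedback on $E_f$ without measuring it.

These are statements about the model (1)–(2), which neglects the induced electric field. Our currents are large and oscillate rapidly, and we do not estimate their size. In the approximating solutions a vanishing fraction of the charge may reach the coils.

The proof of the first result has two main parts. Oscillating currents generate cross products of the coil fields, and hence waves whose phase depends on position. A moving particle sees such a wave with a Doppler shift, so the averaged force contains derivatives of the phase. Repeating this, we gain access to an algebra of differential invariants of the coil fields. We then show that, outside a null set, two points with the same invariants are related by a symmetry.

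We close with related work. O. Glass [10] and O. Glass and D. Han-Kwan [11] proved controllability of the Vlasov–Poisson system by source terms. Recent papers treat numerical magnetic control [3], electromagnetic feedback [20], and quadratic accessibility near a Vlasov–Maxwell equilibrium [9]. M. Bostan [5] averaged fast oscillating magnetic fields. Closest to our method is the control of Bloch ensembles by brackets and polynomial approximation [4, 13], together with its nonlinear versions under Lie algebraic span conditions [1, 2]. B. Kazandjian, E. Pozzoli and M. Sigalotti [25] proved approximate controllability of linear Liouville equations with particular potentials. We know of no earlier characterization for the coil model.

Several tools are borrowed. Generating brackets by oscillation is classical [17], and Doppler denominators are familiar from ponderomotive theory [8]. Section 3.2 follows the idea of Cartan's equivalence method [22] and includes the Euclidean Herglotz–Noether argument (compare [12]). The nonlinear stability estimate is of Loeper's type [19]. Section 6 combines permutations of small cells [6, 25] with the extremal shift of Krasovskii and Subbotin [16].

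## 2 Notation and preliminary results

Throughout, $T>0$ and $\beta>3$ are fixed, and the fields $m_1,\dots,m_N\in W^{2,\beta}(\mathbb R^3;\mathbb R^3)$ are divergence free. We fix a connected open set $\Omega\subset\mathbb R^3$ with bounded complement such that
$$\operatorname{curl}m_i=0\quad\text{in }\Omega,\qquad i=1,\dots,N.$$
This is the region outside the coils. The $m_i$ are harmonic, hence analytic, in $\Omega$, and they tend to zero at infinity.

We write $z=(x,v)$, $\mathbb B_R$ for a closed ball about the origin, and $\langle\cdot,\cdot\rangle$ for the product of $L^2(\mathbb R^6)$. A function is **isotropic** if it depends on $v$ only through $|v|$.

**Proposition 2.1** ([14]; see [15, Props. 2.2, 2.3]). *For $B\in L^2(0,T;W^{2,\beta})$ and $0\le\mathring f\in C_c^2(\mathbb R^6)$, system (1) has a unique compactly supported strong solution $f_B\in W^{1,2}(0,T;C_b)\cap C([0,T];C_b^1)$ with initial value $\mathring f$. It is constant along the characteristic flow, which preserves measure. The map $B\mapsto f_B\in C([0,T];C_b)$ is Lipschitz on bounded sets.*

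For $B=B(u)$ with $u\in L^2([0,T];\mathbb R^N)$ we write $f_u$ and speak of a **coil solution**. The initial time may be any $t_0$.

Coil solutions with a common initial value are uniformly bounded and are nonzero on sets of the same finite measure. If they converge in $C(I;L^2)$ to a compactly supported function, they therefore converge in $C(I;L^1)$. Their electric fields then converge in $C(I;L^1_{\rm loc})$.

Let $\omega(s)=s\log(e+1/s)$, which is increasing and concave. **Osgood's lemma** states that
$$0\le y(t)\le\delta+C\int_{t_0}^t\omega(y)\,ds$$
implies a bound for $y$ that depends only on $\delta,C,T$ and tends to zero with $\delta$. Let $\mathcal E_R$ be the set of fields $E:[0,T]\times\mathbb R^3\to\mathbb R^3$ with
$$|E|\le R,\qquad|E(t,x)-E(t',x')|\le R\,\omega(|t-t'|+|x-x'|).$$

**Lemma 2.2.** *Let $f$ be a coil solution starting at $t_0$. The constants in (a) and (b) may depend on $T$ and $f(t_0)$, but not on $u$.*

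(a) *There are $M,\tau>0$ with $|E_f|\le M$ for $t_0\le t\le t_0+\tau$.*

(b) *If $|E_f|\le M$ on $[t_0,t_1]$, there is $R=R(M)$ such that $\operatorname{supp}f(t)\subset\mathbb B_R$ on this interval. Moreover $E_f$, continued constantly in time, belongs to $\mathcal E_R$.*

(c) *The kernel $\mathcal K(x)=x/|x|^3$ satisfies $\int_{\mathbb B_R}|\mathcal K(x-y)-\mathcal K(x-y')|\,dx\le C_R\,\omega(|y-y'|)$.*

**Proof.** Let $\rho=\int f\,dv$. The magnetic force does no work, so the largest speed $P(t)$ grows at most at the rate
$$\|E_f\|_\infty\le C\|\rho\|_1^{1/3}\|\rho\|_\infty^{2/3}\le CP^2.$$
This gives (a) and the support bound in (b).

Put $\mathcal K_\delta(x)=x/\max(|x|,\delta)^3$. Then $\|\mathcal K-\mathcal K_\delta\|_1\le C\delta$, and the $L^1$ norm of $\nabla\mathcal K_\delta$ on any ball of radius $R$ is at most $C_R\log(e+1/\delta)$. Taking $\delta=|y-y'|$ proves (c). Since $\partial_t\rho=-\operatorname{div}\int vf\,dv$, both the time and the space derivatives of $\mathcal K_\delta*\rho$ are bounded by $C\log(e+1/\delta)$. Taking $\delta=|t-t'|+|x-x'|$ completes (b). ∎

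## 3 Realizable forces and the symmetries of a coil system

### 3.1 Definitions and examples

**Definition 3.1.** A **force law** is a smooth map $F=F(t,x,v,E)$ from $[0,T]\times\Omega\times\mathbb R^3\times\mathbb R^3$ to $\mathbb R^3$. An **$F$-solution** on $I=[t_0,t_1]\subset[0,T]$ is a nonnegative $C^1$ solution of (3) with compact support in $I\times\Omega\times\mathbb R^3$ and $f(t_0)\in C^2$.

The law $F$ is **realizable** if there is a sequence $(u^k)\subset L^2([0,T];\mathbb R^N)$ with the following property. For every $F$-solution $f$ on any interval $I$, the coil solutions $f_k$ with currents $u^k$ and $f_k(t_0)=f(t_0)$ converge to $f$ in $C(I;L^2)$.

**Definition 3.2.** The **rank** of the coil system is the dimension of the real span of $m_1|_\Omega,\dots,m_N|_\Omega$. A **symmetry at** $x\in\Omega$ is a map
$$\sigma(y)=\lambda Qy+c,\qquad\lambda\in\mathbb R\setminus\{0\},\quad Q\in SO(3),\quad c\in\mathbb R^3,$$
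with $\sigma(x)\in\Omega$ and $m_i\circ\sigma=Qm_i$ near $x$ for all $i$. The system is **asymmetric** if the identity is its only symmetry at any point.

Negative values of $\lambda$ account for maps that reverse orientation. The two conditions that will characterize realizability are:

- **(G)** $v\cdot F=0$ and $\operatorname{div}_vF=0$.
- **(S)** $F(t,\sigma(x),\lambda Qv,\lambda QE)=\lambda QF(t,x,v,E)$ whenever $\sigma$ is a symmetry at $x$.

For coils made of wire, the symmetries can be read off from the geometry. Given a smooth oriented simple closed curve $\gamma$, put
$$b_\gamma(x)=\oint_\gamma\frac{dy\times(x-y)}{|x-y|^3}.$$
By **wire coils** we mean $m_i=\eta*b_{\gamma_i}$, where $\eta$ is a radial mollifier supported in $\mathbb B_\delta$. We take for $\Omega$ the unbounded component of the complement of the closed $\delta$-tubes around the curves. The assumptions of Section 2 hold, and $m_i=b_{\gamma_i}$ in $\Omega$ by the mean value property.

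**Proposition 3.3.** *The symmetries of wire coils are the isometries that map each oriented curve $\gamma_i$ onto itself. Two different circles give a system of rank two. It is asymmetric if and only if the circles are not coaxial, not coplanar and not concentric.*

**Proof.** We have $b_{\sigma\gamma}\circ\sigma=|\lambda|^{-1}Qb_\gamma$. A symmetry thus gives $b_{\gamma_i}=|\lambda|b_{\sigma\gamma_i}$ on an open set, and by analyticity everywhere off the two curves. The distributional curl of $b_\gamma$ is $4\pi$ times the unit current along $\gamma$. Hence $|\lambda|=1$ and $\sigma\gamma_i=\gamma_i$. The converse follows from the same transformation rule. Taking curls also shows that different circles have independent fields.

An oriented circle is preserved exactly by the rotations about its axis, possibly composed with the reflection in its plane. Apart from the identity, the fixed set of such a map is the axis, the plane or the centre. Two circles with a common nontrivial symmetry therefore share one of these. Conversely, in the three cases they share a rotation, the reflection or the point inversion. ∎

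### 3.2 Invariants that detect the symmetries

Suppose the rank is at least two, with $m_1,m_2$ independent in $\Omega$. Then $n=m_1\times m_2$ does not vanish identically in $\Omega$. Indeed, if $m_2=\phi m_1$ on a ball where $m_1\ne0$, the field equations give $\nabla\phi\times m_1=0$ and $\nabla\phi\cdot m_1=0$. So $\phi$ would be constant, contradicting independence by analyticity.

We use the orthogonal frame
$$\mu_1=m_1,\qquad\mu_2=n\times m_1,\qquad\mu_3=n,\qquad e_a=\mu_a/|\mu_a|.$$
As $m_1$ decays, $|m_1|$ is not constant. We fix an index $a_0$ such that
$$\ell=\mu_{a_0}\cdot\nabla|m_1|^2$$
does not vanish identically in $\Omega$. The open set $\Omega_1=\{x\in\Omega:n\ne0,\ \ell\ne0\}$ has full measure in $\Omega$.

Let $\mathcal I$ be the smallest real algebra of functions on $\Omega_1$ that contains $1$, $|\mu_a|^2$ and $\mu_a\cdot m_i$ and is stable under the three operators $\ell^{-1}\mu_a\cdot\nabla$.

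**Proposition 3.4.** *There is an open set $\Omega_0\subset\Omega_1$ of full measure in $\Omega$ with the following property. If $x,x'\in\Omega_0$ and $\phi(x)=\phi(x')$ for all $\phi\in\mathcal I$, then some symmetry at $x$ maps $x$ to $x'$.*

**Proof.** We work with quotients of analytic functions on the connected set $\Omega$. Let $\mathbb K$ be the field of fractions of $\mathcal I$. Call a tensor field *known* if its components, meaning its full contractions with the $\mu_a$, lie in $\mathbb K$.

The known vector fields form a three-dimensional $\mathbb K$-space $\mathcal V$. It is closed under cross products, and its scalar products lie in $\mathbb K$. A vector field is known as soon as its products with one basis of $\mathcal V$ lie in $\mathbb K$. We will show that all the tensors $\ell^{-j}\nabla^jm_i$ are known.

*Step 1: Gradients and divergences.* By definition, $\ell^{-1}\nabla\phi\in\mathcal V$ for $\phi\in\mathbb K$. The basis $m_1,m_2,n$ consists of divergence free fields. So for $V\in\mathcal V$,
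$$\ell^{-1}\operatorname{div}V\in\mathbb K,\qquad\ell^{-1}m_i\cdot\operatorname{curl}V=\ell^{-1}\operatorname{div}(V\times m_i)\in\mathbb K. \tag{4}$$

*Step 2: There is $V_0\in\mathcal V$ with $V_0\cdot n\not\equiv0$ and $V_0\cdot\operatorname{curl}V_0=0$.* If $n\cdot\nabla(m_i\cdot m_j)\not\equiv0$ for some $i,j\in\{1,2\}$, take $V_0=\ell^{-1}\nabla(m_i\cdot m_j)$. Otherwise we show that $V_0=n$ works.

Write $e=e_3$. Since $e\perp m_j$ and $\nabla m_j$ is symmetric for $j=1,2$,
$$m_j\cdot\partial_{m_i}e+m_i\cdot\partial_{m_j}e=-\partial_e(m_i\cdot m_j)=0.$$
Thus $\nabla e$ is skew on $e^\perp$. With a scalar function $\tau$ and $\kappa=\partial_ee\perp e$, we get
$$\partial_Xe=\tau\,e\times X+(e\cdot X)\kappa,\qquad\operatorname{div}e=0,\qquad\operatorname{curl}e=2\tau e+e\times\kappa.$$
We must prove $\tau\equiv0$. Suppose that $\tau\ne0$ on a ball. At a point of this ball choose constant vectors $X,Y$ such that $(X,Y,e)$ is a positive orthonormal basis. At that point,
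$$\partial_Y\partial_Xe=(\partial_Y\tau)Y-\tau\kappa,\qquad\partial_X\partial_Ye=-(\partial_X\tau)X+\tau\kappa.$$
Equating them gives $\kappa=\frac12\nabla\log|\tau|-\frac{\partial_e\tau}{2\tau}e$, and hence $e\cdot\operatorname{curl}\kappa=-\partial_e\tau$. It follows that
$$0=\operatorname{div}\operatorname{curl}e=2\partial_e\tau-e\cdot\operatorname{curl}\kappa=3\partial_e\tau.$$
So $\nabla\tau=2\tau\kappa$, and the field $\Xi=|\tau|^{-1/2}e$ has the skew derivative
$$\partial_X\Xi=|\tau|^{-1/2}\big(\tau\,e\times X+(e\cdot X)\kappa-(\kappa\cdot X)e\big).$$
Therefore $\Xi=c\times x+c'$ with constant vectors $c,c'$, and $2c\cdot c'=\Xi\cdot\operatorname{curl}\Xi=\pm2$. This affine field generates a screw motion with nonzero pitch.

The identity $\Xi\cdot\nabla|m_1|^2=0$ extends from the ball to $\Omega$ by analyticity. Far from the screw axis, the orbits are unbounded helices contained in $\Omega$. Since $m_1$ decays, it vanishes on all of them, and hence throughout $\Omega$. This is a contradiction.

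*Step 3: Derivatives of known tensors.* By (4) and Step 2, the products of $\ell^{-1}\operatorname{curl}V_0$ with the basis $m_1,m_2,V_0$ lie in $\mathbb K$. So this field is known. Expanding in the same basis shows that $\ell^{-1}\operatorname{curl}$ maps $\mathcal V$ into itself. The identity
$$2\partial_UV=\nabla(U\cdot V)-\operatorname{curl}(U\times V)+U\operatorname{div}V-V\operatorname{div}U-U\times\operatorname{curl}V-V\times\operatorname{curl}U$$
now shows that $\ell^{-1}\nabla V$ is known for $V\in\mathcal V$. By the product rule, $\ell^{-1}\nabla$ preserves known tensors.

*Step 4: The field $\Lambda=\ell^{-2}\nabla\ell$ is known.* The tensor $S=\ell^{-1}\nabla m_1$ is known, and
$$\ell^{-2}\nabla^2m_1=\Lambda\otimes S+\ell^{-1}\nabla S.$$
The left side is symmetric in the two derivative indices. Hence $\Lambda\times SV$ is known for every $V\in\mathcal V$.

A nonzero real symmetric matrix with zero trace has rank at least two. There are thus independent $U,U'\in\mathcal V$ for which $\Lambda\times U$ and $\Lambda\times U'$ are known. The products of $\Lambda$ with $U\times V$ and $U'\times V$, $V\in\mathcal V$, then lie in $\mathbb K$. These fields span $\mathcal V$, so $\Lambda$ is known.

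*Step 5: Comparison of Taylor series.* Let $q\in\mathcal I\setminus\{0\}$ be a common denominator of the $|\mu_a|^{-2}$ and of the components of $\Lambda$ and $\ell^{-1}\nabla\mu_a$. The tensors $\Theta_j=\ell^{-j}\nabla^jm_i$ satisfy
$$\Theta_{j+1}=\ell^{-1}\nabla\Theta_j+j\,\Lambda\otimes\Theta_j.$$
By induction, all their components lie in $\mathcal I[1/q]$. Put $\Omega_0=\{x\in\Omega_1:q(x)\ne0\}$.

For $x,x'$ as in the statement, these components agree at the two points, and so do the lengths $|\mu_a|$. Define $Q\in SO(3)$ by $Q\mu_a(x)=\mu_a(x')$, and set
$$\lambda=\ell(x)/\ell(x'),\qquad\sigma(y)=x'+\lambda Q(y-x).$$
Then $m_i\circ\sigma$ and $Qm_i$ have the same Taylor series at $x$, so they agree near $x$. ∎

## 4 The effect of oscillating currents

In this section the rank is at least two and the electric field is prescribed. All approximations will be uniform in $E\in\mathcal E_R$. This later allows us to insert the self-consistent field.

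In Sections 4.1 and 4.2 we fix $\zeta\in C_c^\infty(\Omega)$ and replace $m_i$ by the smooth field $\zeta m_i$. The objects $B(u),n,\mu_a,e_a,\ell,\mathcal I$ are defined by the same formulas as before.

### 4.1 Averaging with a Doppler shift

Let $\mathcal F$ be the space of smooth maps $G:[0,T]\times\mathbb R^9\to\mathbb R^3$ that satisfy (G). For $E\in\mathcal E_R$, let $Z^{G,E}(t,t_0,z)$ be the flow of
$$\dot x=v,\qquad\dot v=E(t,x)+G(t,x,v,E(t,x)). \tag{5}$$
It is unique by Osgood's lemma and preserves measure. If $z\in\mathbb B_R$, then, whatever $G$ is, the point $(x,v,E)$ stays in
$$\mathcal Q_R=\{|x|,|v|,|E|\le R'\},\qquad R'=(1+T)^2R.$$
We define the pseudometric
$$d_R(G,G')=\sup\big\{|Z^{G,E}-Z^{G',E}|(t,t_0,z):E\in\mathcal E_R,\ z\in\mathbb B_R,\ 0\le t_0\le t\le T\big\}.$$
It involves only the values of the forces on $\mathcal Q_R$. By Osgood's lemma, a curve in $\mathcal Q_R$ that solves the integrated form of (5) up to a small uniform error is uniformly close to $Z^{G,E}$. The rate depends only on $G$ and $R$.

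For smooth functions of $(x,v,E)$ we put
$$F_h=v\times\partial_vh,\qquad\{h,h'\}=v\cdot(\partial_vh\times\partial_vh'),\qquad D=v\cdot\partial_x+E\cdot\partial_v.$$
Then $F_h\in\mathcal F$. Isotropic factors can be pulled out of $F_h$ and out of the bracket. For vector fields $b(x),b'(x)$,
$$F_{b\cdot v}=v\times b,\qquad\{b\cdot v,b'\cdot v\}=(b\times b')\cdot v.$$

**Lemma 4.1.** *Let $G\in\mathcal F$, $\alpha\in C^\infty([0,T])$ and $h,h'\in C^\infty(\mathbb R^9)$. Let $\phi(x,v)$ be smooth and isotropic, with $\nu:=1-D\phi\ge\frac12$ on $\mathcal Q_R$. Put $\theta=(t-\phi)/\varepsilon^2$. Then, as $\varepsilon\to0$,*
$$d_R\Big(G+\varepsilon^{-1}\big(\alpha F_h\cos\theta+F_{h'}\sin\theta\big),\ G+\tfrac\alpha2F_{\{h,h'\}/\nu}\Big)\to0.$$

**Proof.** Write $A=\alpha F_h$, $A'=F_{h'}$ and $W=A\cos\theta+A'\sin\theta$. Consider a characteristic of $G+W/\varepsilon\in\mathcal F$. Forces in $\mathcal F$ are orthogonal to $\partial_v\phi$, so $\dot\theta=\nu/\varepsilon^2$ exactly.

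Let $\bar E(t)$ be the mollification of $E(t,x(t))$ at scale $\varepsilon^2$. Since $|\dot x|\le R'$,
$$|\bar E-E|+\varepsilon^2|\dot{\bar E}|\le C\omega(\varepsilon^2).$$
For a smooth function $g(t,x,v,E)$ and a trigonometric polynomial $p$, we differentiate $\varepsilon^2p(\theta)\,(g/\nu)(t,x,v,\bar E)$ along the curve and integrate. This gives
$$\int_{t_0}^tp'(\theta)\,g\,ds=-\varepsilon\int_{t_0}^tp(\theta)\,W\cdot\partial_v(g/\nu)\,ds+O(\omega(\varepsilon^2)), \tag{6}$$
where the integrands are evaluated at the true field $E$. In particular, the left side is $O(\varepsilon)$.

Apply (6) with $(p,g)=(\sin,A)$ and with $(p,g)=(-\cos,A')$, add the results and divide by $\varepsilon$. The terms containing $\sin2\theta$ or $\cos2\theta$ are $O(\varepsilon)$, again by (6). We obtain
$$\frac1\varepsilon\int_{t_0}^tW\,ds=\frac12\int_{t_0}^t\big(A\cdot\partial_v(A'/\nu)-A'\cdot\partial_v(A/\nu)\big)\,ds+O\big(\omega(\varepsilon^2)/\varepsilon\big).$$
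The fields $A,A'$ are divergence free in $v$, and $A\times A'=\alpha\{h,h'\}v$. So the last integrand equals
$$-\operatorname{curl}_v(A\times A'/\nu)=\alpha F_{\{h,h'\}/\nu}.$$
The error tends to zero uniformly in $E,z,t_0,t$, and the assertion follows. ∎

Let $\mathcal C$ be the set of all $G\in\mathcal F$ with this property: for every $G_0\in\mathcal F$ and all $R,\delta>0$ there is a smooth $u$ with
$$d_R(G_0+v\times B(u),\,G_0+G)<\delta.$$
Because the background $G_0$ is arbitrary, summands can be approximated one after the other. Hence $\mathcal C$ is closed under addition. By the triangle inequality, the set does not change if we allow any element of $\mathcal C$ in place of $v\times B(u)$. In particular, $\mathcal C$ is closed in $\mathcal F$ under locally uniform convergence. We put
$$\mathcal H=\{h\in C^\infty(\mathbb R^9):\alpha F_h\in\mathcal C\text{ for all }\alpha\in C^\infty([0,T])\}.$$
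This vector space contains the functions $m_i\cdot v$ and all smooth isotropic functions.

**Lemma 4.2.**

(a) *$\mathcal H$ is closed under the bracket.*

(b) *Let $\phi(x,v)$ be smooth and isotropic. If $p(\phi)h$ and $p(\phi)h'$ lie in $\mathcal H$ for all $p\in C^\infty(\mathbb R)$, then $(D\phi)\{h,h'\}\in\mathcal H$.*

**Proof.** Part (a) is Lemma 4.1 with $\phi=0$. For (b), fix $G_0,R,\alpha$, and put $\theta=(t-s\phi)/\varepsilon^2$ with $s>0$ small. By (a) and the addition formulas for sine and cosine,
$$G'=-\frac\alpha sF_{\{h,h'\}}+\frac1\varepsilon\Big(\frac{2\alpha}sF_h\cos\theta+F_{h'}\sin\theta\Big)\in\mathcal C.$$
As $\varepsilon\to0$, Lemma 4.1 shows that $G_0+G'$ converges in $d_R$ to $G_0+\alpha F_{h_s}$, where
$$h_s=\frac{D\phi}{1-sD\phi}\{h,h'\}.$$
It remains to let $s\to0$. ∎

### 4.2 The algebra generated by the coils

Where $n\ne0$, let $\xi_a=e_a\cdot v$. The bracket has the same form in $\xi$ as in $v$, and the operators $L_a=\{\xi_a,\cdot\}$ generate the rotations of $\xi$. The frame is singular where $n=0$, so we need cutoffs that the coils themselves can produce.

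A **weight** is a smooth isotropic function $w(x,v)\ge0$ that vanishes where $n=0$ and satisfies $\chi(w)\xi_a\in\mathcal H$ for all $a$ and all $\chi\in C_c^\infty(]0,\infty[)$. Given a weight, we define three spaces of smooth functions of $(x,v,E)$ on $\{w>0\}$:
$$\begin{aligned}\mathcal H_w&=\{h:\chi(w)h\in\mathcal H\text{ for all such }\chi\},\\ \mathcal A_w&=\{\phi\text{ isotropic}:\phi\,\xi_a\in\mathcal H_w\text{ for }a=1,2,3\},\\ \mathcal B_w&=\{b\text{ isotropic}:b\,P(\xi)\in\mathcal H_w\text{ for every quadratic form }P\}.\end{aligned}$$
The space $\mathcal H_w$ is closed under the bracket and contains the $\xi_a$. In the definition of $\mathcal A_w$ it therefore suffices to check one index $a$.

**Lemma 4.3.** *Let $w$ be a weight.*

(a) *$\mathcal A_w$ is an algebra containing $1$, $e_a\cdot m_i$ and $|\mu_a|$. If $\phi\in\mathcal A_w$ and $p$ is smooth on an open interval containing the range of $\phi$, then $p(\phi)\in\mathcal A_w$.*

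(b) *Let $\phi\in\mathcal A_w$ be independent of $E$, and let $D\phi=\sum_ab_a\xi_a$ with smooth isotropic $b_a$. Then $b_a\in\mathcal B_w$.*

(c) *Let $\phi\in\mathcal A_w$, let $b_1,\dots,b_{d-1}\in\mathcal B_w$, and let $P$ be a homogeneous polynomial of degree $d\ge1$. Then $\phi\,b_1\cdots b_{d-1}P(\xi)\in\mathcal H_w$. In particular, $\mathcal A_w\mathcal B_w\subset\mathcal B_w$ and $|v|^2\mathcal B_w\mathcal B_w\subset\mathcal A_w$.*

**Proof.** Given $\chi$, choose cutoffs $\chi_1,\chi_2\in C_c^\infty(]0,\infty[)$ with $\chi_1=1$ near $\operatorname{supp}\chi$ and $\chi_2=1$ near $\operatorname{supp}\chi_1$.

(a) We have $\{\phi\xi_1,\phi'\xi_2\}=\phi\phi'\xi_3$, so $\mathcal A_w$ is an algebra. Next,
$$\big\{\chi(w)\xi_1,\{\chi_1(w)\xi_3,m_i\cdot v\}\big\}=\chi(w)(e_1\cdot m_i)\,\xi_3,$$
and the same holds after cyclic permutation of the frame. The lengths are $|\mu_1|=e_1\cdot m_1$, $|\mu_3|=|\mu_1|\,e_2\cdot m_2$ and $|\mu_2|=|\mu_1||\mu_3|$. The last claim follows by locally uniform polynomial approximation of $p$.

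(b) By (a), Lemma 4.2(b) applies to $\chi(w)\xi_1$ and $\chi_1(w)\xi_2$ with the phase $\chi_2(w)\phi$. It gives $h=\xi_3D\phi\in\mathcal H_w$. Hence $h+L_3^2h=b_3\xi_3^2\in\mathcal H_w$.

The quadratic forms $P$ with $b_3P\in\mathcal H_w$ form a space that is invariant under the $L_a$, and thus under rotations. It contains $\xi_3^2$, so it contains all quadratic forms. The argument for $b_1,b_2$ is the same.

(c) For constant vectors $y,y'$ and isotropic $b,\gamma$,
$$\big\{\tfrac12b\,(y\cdot\xi)^2,\ \gamma\,(y\cdot\xi)^{j-1}(y'\cdot\xi)\big\}=b\gamma\,(y\cdot\xi)^j\,\big((y\times y')\cdot\xi\big).$$
Put $\gamma=\phi\,b_1\cdots b_{d-1}$. By induction, $\gamma\,(y\cdot\xi)^{d-1}(y'\cdot\xi)\in\mathcal H_w$ whenever $y'\perp y$. The functions $\gamma L_a(y\cdot\xi)^d$ have this form, and the powers $(y\cdot\xi)^d$ span the homogeneous polynomials of degree $d$. Hence $\gamma L_aP\in\mathcal H_w$ for every such $P$.

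The operator $\sum_aL_a^2$ is the spherical Laplacian. Every $P$ is therefore the sum of an element of its range and an isotropic polynomial. This proves the claim. ∎

**Lemma 4.4.** *The function $w=|n|^2\ell^2|v|^2$ is a weight, and $\ell\in\mathcal B_w$. The algebra $\mathcal A_w$ contains $\mathcal I$, all real powers of $|\ell||v|$, and the functions*
$$|v|^2\mu_a\cdot\nabla\ell+\ell\,\mu_a\cdot E,\qquad a=1,2,3. \tag{7}$$

**Proof.** We first show that $w_0=|n|^2$ is a weight. The fields $b(x)$ with $b\cdot v\in\mathcal H$ are closed under cross products. For $i,j\in\{1,2\}$,
$$m_i\times(m_j\times\phi n)=-\Gamma_{ij}\,\phi n,\qquad\Gamma_{ij}=m_i\cdot m_j.$$
So these fields include $p(\Gamma)n$ for every polynomial $p$, and then for every smooth $p$. Two further cross products give $p(\Gamma)\mu_2$ and $p(\Gamma)|n|^2\mu_1$. Since $|n|^2=\det\Gamma$ and the $|\mu_a|^2$ are polynomials in $\Gamma$, suitable choices of $p$ give $\chi(w_0)e_a$.

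For any weight, Lemma 4.3 shows that $\mu_a\cdot\nabla\phi\in\mathcal B$ whenever $\phi=\phi(x)\in\mathcal A$. In particular, $\ell\in\mathcal B$ and $\ell^2|v|^2\in\mathcal A$. Thus $\chi(w)\in\mathcal A_{w_0}$. On a compact set, $\chi(w)\xi_a$ coincides with $\tilde\chi(w_0)\chi(w)\xi_a$ for a suitable cutoff $\tilde\chi$. It follows that $w$ is a weight.

On $\{w>0\}$ we may take arbitrary powers of $\ell^2|v|^2$. Hence
$$\frac b\ell=\frac{b\,\ell\,|v|^2}{\ell^2|v|^2}\in\mathcal A_w\qquad\text{for }b\in\mathcal B_w.$$
The functions of $x$ in $\mathcal A_w$ are therefore stable under $\ell^{-1}\mu_a\cdot\nabla$, which gives $\mathcal I\subset\mathcal A_w$. Finally,
$$D\big(\tfrac12\ell^2|v|^2\big)=v\cdot\big(\ell|v|^2\nabla\ell+\ell^2E\big).$$
Applying Lemma 4.3(b) and multiplying by $|\mu_a|/\ell$ yields (7). ∎

### 4.3 Steering test particles

We return to the true coil fields and denote their flow by $Z^{u,E}$.

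**Proposition 4.5.** *Let the force law $F$ satisfy (G) and (S). Let $K\subset\Omega$ be compact and $R,\varepsilon>0$. There is a smooth $u$ such that, for each $E\in\mathcal E_R$ and each $t_0$, all $z\in\mathbb B_R$ outside a set of measure at most $\varepsilon$ satisfy*
$$|Z^{u,E}-Z^{F,E}|(t,t_0,z)\le\varepsilon$$
*for as long as the position of $Z^{F,E}$ has stayed in $K$.*

**Proof.** We may assume that the closed $3\varepsilon$-neighbourhood $K'$ of $K$ lies in $\Omega$. Take $\zeta=1$ near $K'$, and let $w$ be the weight of Lemma 4.4.

*Step 1: Points that $\mathcal A_w$ does not separate.* Let $(x,v,E)$ and $(x',v',E')$ be two such points, with $x,x'\in K'\cap\Omega_0$ and $v,v'\ne0$. Proposition 3.4 gives a symmetry with $\sigma(x)=x'$. Near $x$ we have
$$\mu_a\circ\sigma=Q\mu_a,\qquad\ell\circ\sigma=\ell/\lambda,\qquad(\mu_a\cdot\nabla\ell)\circ\sigma=\lambda^{-2}\mu_a\cdot\nabla\ell. \tag{8}$$
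Comparing $|\ell||v|$ at the two points gives $|v'|=|\lambda||v|$. Comparing (7) then gives $E'=\lambda QE$.

*Step 2: For every $\delta>0$ there is $G\in\mathcal C$ with*
$$\int_0^T\int_{K'\times\mathbb B_{R'}}\sup_{|E|\le R}|G-F|\,dz\,dt\le\delta. \tag{9}$$
By a partition of unity in time, it suffices to treat a time-independent $F$ and to find $G=F_h$ with $h\in\mathcal H$.

Let $Y$ run through a basis of real homogeneous harmonic polynomials of degrees $d\ge1$, orthonormal on the unit sphere. Put
$$W_Y=(|\ell||v|)^{1-d}F_{\ell^{d-1}Y(\xi)}.$$
On each sphere $|v|=r$, these fields form an orthogonal basis of the divergence free tangent fields. They satisfy $|W_Y|\le C_Y|v|$.

By (G) we can expand $F=\sum_Y\gamma_YW_Y$. The partial sums over all degrees up to $d$ do not depend on the frame. They converge uniformly on $(K'\cap\Omega_1)\times\mathbb B_{R'}\times\mathbb B_R$, because $F$ is smooth. It is thus enough to approximate a single term $\gamma_YW_Y$.

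The coefficient $\gamma_Y$ is isotropic and continuous for $x\in\Omega_1$, $v\ne0$. It is bounded on the set above, since $v\cdot F=0$ forces $F=O(|v|)$. By (8), the field $W_Y$ obeys the same transformation rule (S) as $F$. Step 1 therefore shows that $\gamma_Y$ agrees at points that $\mathcal A_w$ does not separate.

Let $\Sigma$ be a compact subset of $(K'\cap\Omega_0)\times(\mathbb B_{R'}\setminus\{0\})$. By the Stone–Weierstrass theorem, $\gamma_Y$ is a uniform limit on $\Sigma\times\mathbb B_R$ of functions $\phi\in\mathcal A_w$. Composing with a smooth truncation, we may assume $|\phi|\le\sup|\gamma_Y|+1$ everywhere.

Take $0\le\chi\le1$ with $\chi(w)=1$ on $\Sigma$. By Lemmas 4.3(c) and 4.4, $\chi(w)\phi W_Y=F_h$ for some $h\in\mathcal H$. This force is close to $\gamma_YW_Y$ on $\Sigma\times\mathbb B_R$ and is bounded independently of $\Sigma$. As $\Sigma$ can fill $K'\times\mathbb B_{R'}$ up to arbitrarily small measure, (9) follows.

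*Step 3: Comparison of the flows.* Choose $u$ with $d_R(v\times\zeta B(u),G)\le\varepsilon/2$. Let $g(t,z)$ be the integrand in (9), extended by zero. Since $Z^{G,E}$ preserves measure,
$$\int_{t_0}^Tg\big(s,Z^{G,E}(s,t_0,z)\big)\,ds\le\sqrt\delta$$
for all $z\in\mathbb B_R$ outside a set of measure at most $\sqrt\delta$.

For these $z$, and while both positions lie in $K'$, the distance $y=|Z^{G,E}-Z^{F,E}|$ satisfies $y\le\sqrt\delta+C\int\omega(y)\,ds$. Here $C$ depends only on $F,K',R$. For small $\delta$, Osgood's lemma gives $y\le\varepsilon/2$.

Consequently, while the position of $Z^{F,E}$ stays in $K$, neither $Z^{G,E}$ nor the characteristic of $v\times\zeta B(u)$ can leave $K'\times\mathbb R^3$. There $\zeta=1$, so the latter characteristic is $Z^{u,E}$. ∎

## 5 The realization problem

### 5.1 Necessary conditions

We first provide enough solutions to test a force law at every point.

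**Lemma 5.1.** *Let $F$ be a force law, $t_*\in[0,T]$, $E_0\in\mathbb R^3$ and $0\le g\in C_c^\infty(\mathbb R^3)$. Let $U\subset\Omega$ be an open neighbourhood of $x_0$. On a relative neighbourhood of $t_*$ there is an $F$-solution, smooth in $z$ and supported over $U$, with*
$$f(t_*,x_0,\cdot)=g,\qquad E_f(t_*,x_0)=E_0.$$

**Proof.** Multiply $g(v)$ by a radial cutoff centred at $x_0$. The product generates no field at $x_0$. If $E_0\ne0$, add a small spherical cloud of charge $s^2|E_0|$, centred at $x_0-sE_0/|E_0|$ and not meeting $x_0$. For small $s$ this gives the required value $f(t_*)$.

Consider the map that transports $f(t_*)$ by $Z^{F,E}$ and returns the electric field of the result. For bounded supports, $\|E_f\|_{W^{j,\infty}}\le C\|f\|_{W^{j,\infty}}$ for $j=0,1$. On a short time interval the map therefore preserves a set of continuous fields with fixed bounds on their size and spatial Lipschitz constant. It is a contraction there in the supremum norm. The fixed point is smooth in $x$ by Schauder bootstrapping, and it yields the solution. ∎

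**Proposition 5.2.** *Every realizable force law satisfies (G) and (S).*

**Proof.** For an isotropic test function $\varphi$, every coil solution satisfies
$$\tfrac d{dt}\langle f_k,\varphi\rangle=\langle f_k,v\cdot\partial_x\varphi+E_{f_k}\cdot\partial_v\varphi\rangle.$$
This identity passes to the limit. Comparison with (3) gives $\langle F\cdot\partial_vf,\varphi\rangle=0$ for every $F$-solution. By Lemma 5.1,
$$\int p(|v|^2)\,F(t_*,x_0,v,E_0)\cdot\nabla g(v)\,dv=0$$
for all smooth $p$ and all test functions $g$. The choices $p(s)=1$ and $p(s)=s$ give (G).

Now let $\sigma$ be a symmetry at $x_0$, valid on a neighbourhood $U$, and let $t_*<T$. Take $f$ from Lemma 5.1, starting at $t_*$, and define
$$f^\sigma(t,\sigma(x),\lambda Qv)=|\lambda|^{-3}f(t,x,v).$$
Then $E_{f^\sigma}\circ\sigma=\lambda QE_f$. By Lemma 2.2, the approximating coil solutions $f_k$ remain over $U$ for a time independent of $k$. During that time $f_k^\sigma$ is also a coil solution for $u^k$.

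By realizability, the limit $f^\sigma$ coincides for a short time with the local $F$-solution issued from $f^\sigma(t_*)$, which exists by the proof of Lemma 5.1. Compare the equations for $f$ and $f^\sigma$ at $t_*$ and $x_0$. As $g$ and $E_0$ are arbitrary, this gives (S). It extends to $t=T$ by continuity. ∎

### 5.2 Two or more coils

**Theorem 5.3.** *Suppose that the coil system has rank at least two. A force law is realizable if and only if it satisfies (G) and (S). The currents can be chosen smooth.*

**Proof.** Only sufficiency remains. Let $(K_k)$ be a compact exhaustion of $\Omega$. Let $u^k$ be given by Proposition 4.5 with $K=K_k$, $R=k$ and $\varepsilon=1/k$. This sequence does not depend on any plasma.

Let $f$ be an $F$-solution on $[t_0,t_1]$, and put $S=\operatorname{supp}f(t_0)$ and $M=\sup|E_f|+1$. Write $E_k=E_{f_k}$. Let $[t_0,\tau_k]\subset[t_0,t_1]$ be the largest interval on which $|E_k|\le M$. We work on this interval. By Lemma 2.2, the supports lie in $\mathbb B_R$ and $E_k,E_f\in\mathcal E_R$, with $R$ independent of $k$.

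Let $K\subset\Omega$ be a closed $\delta_0$-neighbourhood of the spatial support of $f$. Multiplying $F$ by a cutoff in $x$ that equals one on $K$, we obtain $\tilde F\in\mathcal F$. We compare the three flows
$$Z=Z^{\tilde F,E_f},\qquad Y_k=Z^{\tilde F,E_k},\qquad Z_k=Z^{u^k,E_k}.$$
Set
$$\Delta_k(t,z)=\sup_{t_0\le s\le t}|Y_k-Z|(s,t_0,z),\qquad y_k(t)=\int_S\Delta_k(t,z)\,dz.$$

Let $k$ be large. If $z\in S$ and $\Delta_k<\delta_0$, the position of $Y_k$ has stayed in $K\subset K_k$. Then $|Z_k-Y_k|\le1/k$, unless $z$ lies in an exceptional set of measure at most $1/k$. All three flows are uniformly bounded on $S$, so
$$\int_S|Z_k-Z|\,dz\le C(y_k+1/k). \tag{10}$$

Let $X$ be the position component of $Z$. The characteristic equations give
$$\Delta_k(t,z)\le C\int_{t_0}^t\big(\omega(\Delta_k)+|E_k-E_f|(s,X)\big)\,ds.$$
Since $Z$ preserves measure, Lemma 2.2(c) yields
$$\int_S|E_k-E_f|(s,X)\,dz\le C\|(E_k-E_f)(s)\|_{L^1(\mathbb B_R)}\le C\int_S\omega(|Z_k-Z|)\,dz.$$
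By Jensen's inequality and (10),
$$y_k(t)\le C\int_{t_0}^t\omega(y_k+1/k)\,ds.$$
Osgood's lemma shows that $y_k$, and with it the left side of (10), tends to zero uniformly on $[t_0,\tau_k]$.

Splitting the kernel as in Lemma 2.2, we find for every $\delta>0$ that
$$\|E_k-E_f\|_\infty\le C\delta+C\delta^{-3}\int_S|Z_k-Z|\,dz.$$
So $E_k-E_f\to0$ uniformly, which forces $\tau_k=t_1$ for large $k$.

Finally, $f_k$ and $f$ have equal mass, and $f_k(t,Z_k)=f(t,Z)=f(t_0,z)$. Hence
$$\|f_k(t)-f(t)\|_1=2\int_S\big(f(t,Z)-f(t,Z_k)\big)_+\,dz\le C\int_S|Z_k-Z|\,dz.$$
This tends to zero uniformly in $t$. The uniform $L^\infty$ bound gives convergence in $L^2$. ∎

**Comment.**

(a) A magnetic force $F=v\times B(t,x)$ always satisfies (G). Condition (S) then reads $B(t,\sigma(x))=QB(t,x)$.

(b) By Proposition 3.3, two circular coils that are not coaxial, coplanar or concentric realize every force law with (G). This includes all smooth feedback laws $v\times B(t,x,E)$.

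(c) Two coaxial circular coils in different planes realize exactly the axisymmetric force laws with (G). These include smooth axisymmetric toroidal magnetic fields, although the actual field is purely poloidal at every instant.

### 5.3 A single coil

The assumption on the rank cannot be weakened.

**Theorem 5.4.** *Suppose that the coil system has rank one, and let $m$ span its fields in $\Omega$. A force law is realizable if and only if $F=\alpha(t)\,v\times m(x)$ for a smooth function $\alpha$.*

**Proof.** Such a law is realized by a constant sequence. Conversely, let $(u^k)$ realize $F$. Write $B(u^k)=\dot U_k\,m$ in $\Omega$, with $U_k(0)=0$.

Let $\Phi_s$ be the flow of $\dot x=0$, $\dot v=v\times m(x)$. For $\varphi\in C_c^\infty(\Omega\times\mathbb R^3)$ put $\varphi_s=\varphi\circ\Phi_{-s}$. If we test the equation with this rotating function, the magnetic term cancels:
$$\big\langle f_k(t),\varphi_{U_k(t)-U_k(t')}\big\rangle-\big\langle f_k(t'),\varphi\big\rangle=\int_{t'}^t\big\langle f_k,(v\cdot\partial_x+E_{f_k}\cdot\partial_v)\varphi_{U_k(s)-U_k(t')}\big\rangle\,ds. \tag{11}$$

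We claim that $(U_k)$ is equicontinuous. Otherwise, for any sufficiently small $\delta>0$, there are a subsequence and times $t_k'<t_k$ tending to a common limit $t_*$ such that $|U_k-U_k(t_k')|$ first reaches $\delta$ at $t_k$. On these intervals the right side of (11) tends to zero. Every $F$-solution defined near $t_*$ then satisfies $f(t_*)\circ\Phi_\delta=f(t_*)$. This contradicts Lemma 5.1 at a point with $0<\delta|m(x_0)|<2\pi$.

A subsequence of $(U_k)$ therefore converges uniformly to some $U$, and (11) holds for $f$ and $U$. Expand this identity as $t\to t'$ and subtract (3). We obtain
$$\big(U(t)-U(t')\big)\big(\langle(v\times m)\cdot\partial_vf(t'),\varphi\rangle+o(1)\big)=(t-t')\big(\langle F\cdot\partial_vf(t'),\varphi\rangle+o(1)\big).$$
One choice of $f$ and $\varphi$ with a nonzero product on the left shows that $U$ is differentiable at $t'$. Letting $f$ and $\varphi$ vary, Lemma 5.1 gives $F=\dot U\,v\times m$. As $F$ is smooth, so is $\dot U$. ∎

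## 6 The control of a given plasma

In this section the coil system is asymmetric and has rank at least two. We fix $0\le\mathring f\in C_c^2(\Omega\times\mathbb R^3)$ as the initial value at time zero.

### 6.1 The motions that can be followed

A **motion** is a nonnegative function $f\in C^1([0,T]\times\mathbb R^6)$ with compact support in $[0,T]\times\Omega\times\mathbb R^3$ and $f(0)=\mathring f$. Its residual is
$$\mathcal R=\partial_tf+v\cdot\partial_xf+E_f\cdot\partial_vf.$$
We consider the condition
$$\int_{|v|=r}p(f)\,\mathcal R\,dS(v)=0\qquad\text{for all }t,\ x,\ r>0\text{ and }p\in C(\mathbb R). \tag{12}$$
Under this condition, the effect of the residual can be removed by rearranging velocities while hardly changing $f$.

**Lemma 6.1.** *Let the motion $f$ satisfy (12), and let $t\in[0,T]$, $g\in L^2(\mathbb R^6)$ and $\varepsilon>0$. There is $H\in C_c^\infty(]0,1[\times\Omega\times\mathbb R^3)$ such that the flow $\Psi_s$ of $\dot x=0$, $\dot v=F_H(s,x,v)$ satisfies*
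$$\|f(t)\circ\Psi_s-f(t)\|_2\le\varepsilon\quad(0\le s\le1),\qquad\langle g,\mathcal R(t)\circ\Psi_1\rangle\ge-\varepsilon.$$

**Proof.** Fix $(x,r)$ and regard $f,\mathcal R$ as functions on the unit sphere. Given a small $\eta>0$, choose levels $c_j$ with gaps below $\eta$ whose level sets have zero area. By (12), $\mathcal R$ has mean zero on each open band $\{c_j<f<c_{j+1}\}$.

Fill each nonempty band, up to a fraction $\eta^2$ of its area, with finitely many disjoint smooth closed discs. We take them of equal area at most $\eta^2$, and so small that $\mathcal R$ varies by less than $\eta$ on each. Slightly shrunk and rounded grid squares in area-preserving coordinates will do.

Any two of these discs lie inside a larger smooth disc that avoids all the others. By Moser's argument [21], they can be exchanged by an area-preserving diffeomorphism compactly supported in the interior of the larger disc. The group of such diffeomorphisms is connected [21, 24]. Hence every permutation $\pi$ of the discs within their bands is produced by a smooth Hamiltonian isotopy $\Psi_s^\pi$ that moves only two discs at a time. We may take it stationary near $s=0$ and $s=1$. It follows that
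$$\|f\circ\Psi_s^\pi-f\|_{L^2(S^2)}\le C\eta,\qquad\big\|\operatorname{mean}_\pi\,\mathcal R\circ\Psi_1^\pi\big\|_{L^2(S^2)}\le C\eta,$$
where $C$ depends only on the motion. By continuity, the same isotopies give such bounds for all nearby $(x,r)$.

Consider the compact set of pairs $(x,r)$ whose spheres meet the support of $f(t)$ or $\mathcal R(t)$. Up to measure $\eta^2$, it is a finite disjoint union of compact cells in $\{r>0\}$, on each of which one family of isotopies works. In each cell choose $\pi$ so that the integral of $g\,\mathcal R\circ\Psi_1^\pi$ is at least its mean over $\pi$.

Extend the generating Hamiltonians homogeneously of degree one in $v$. Multiply them by cutoffs in $(x,r)$ that equal one on the cells and have disjoint supports. Their sum $H$ satisfies the two estimates with errors $C\eta$ and $C\eta\|g\|_2$. ∎

**Theorem 6.2.** *Let the coil system be asymmetric and of rank at least two. A motion $f$ lies in the closure of $\{f_u:u\in L^2([0,T];\mathbb R^N)\}$ in $C([0,T];L^2)$ if and only if it satisfies (12).*

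**Proof.** Suppose that $f_{u^k}\to f$, and let $P'=p$, $P(0)=0$. The function $P(f_{u^k})$ solves the same linear transport equation as $f_{u^k}$. The magnetic term vanishes against isotropic test functions $\varphi(t,x,v)$. In the limit we get $\int p(f)\mathcal R\varphi\,dz\,dt=0$, which is (12).

Conversely, assume (12). The choice $p(s)=s$ shows that $\|f(t)\|_2$ is constant. So for any coil solution $g=f_u$,
$$y(t):=\tfrac12\|g(t)-f(t)\|_2^2=\|\mathring f\|_2^2-\langle g(t),f(t)\rangle.$$
Divide $[0,T]$ into intervals $[t_j,t_{j+1}]$ of length $\delta$. We construct $u$ on one interval after the other.

Put $M=\sup|E_f|+1$. All estimates below are made up to the first time at which $\|E_g\|_\infty$ reaches $M$. Until then, Lemma 2.2(b) holds with a radius $R$ independent of $u$ and $\delta$.

*Step 1: A short rearrangement.* Apply Lemma 6.1 at time $t_j$ to $g(t_j)$, with $\varepsilon=\delta^2$. For $0<\tau<\delta$, the force
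$$\tau^{-1}F_H\big((t-t_j)/\tau,x,v\big)$$
satisfies (G), and (S) is void. On $[t_j,t_j+\tau]$ its characteristics differ from $\Psi_{(t-t_j)/\tau}$ by $O(\tau)$, uniformly in $E\in\mathcal E_R$.

Choose compact sets $K_1\subset\operatorname{int}K$ and $K\subset\Omega$, with the spatial support of $f$ in the interior of $K_1$. For small $\tau$, particles starting in $K_1$ stay in $K$. The other particles cannot reach the support of $f$, whatever the currents are.

On $[t_j,t_j+\tau]$ we use the currents that Proposition 4.5 provides for this force and this $K$. Recall that $g$ is transported by a measure-preserving flow. Taking first $\tau$ and then the tolerance in that proposition small enough, we obtain
$$y(t)\le y(t_j)+C\delta^2\quad(t_j\le t\le t_j+\tau),\qquad\langle g,\mathcal R\rangle(t_j+\tau)\ge-2\delta^2.$$

*Step 2: Free evolution.* Put $u=0$ on $[t_j+\tau,t_{j+1}]$. The characteristics now move through phase space with uniformly bounded speed, and $\mathcal R$ is uniformly continuous. Hence $\langle g,\mathcal R\rangle\ge-o(1)$ on this interval, where $o(1)\to0$ as $\delta\to0$, uniformly in $j$.

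We have $\langle f,(E_g-E_f)\cdot\partial_vf\rangle=0$ and $\|E_g-E_f\|_{L^2(K)}\le C\|g-f\|_2$. Therefore
$$y'=-\langle g,\mathcal R\rangle-\langle g-f,(E_g-E_f)\cdot\partial_vf\rangle\le o(1)+Cy.$$

*Step 3: Conclusion.* Summing over the intervals gives
$$y(t)\le C\delta+o(1)+C\int_0^ty\,ds.$$
So $y\to0$ uniformly as $\delta\to0$. Moreover,
$$\|E_g-E_f\|_\infty\le C\|g-f\|_4\le Cy^{1/4}.$$
For small $\delta$ the level $M$ is therefore never reached, and the estimates hold on all of $[0,T]$. ∎

**Corollary 6.3.** *Under the assumptions of this section, let $\mathring f$ be even in $v$. For every $\varepsilon>0$ there are currents with $\|f_u(t)-\mathring f\|_2\le\varepsilon$ for all $t\in[0,T]$.*

**Proof.** The constant motion has a residual that is odd in $v$, so (12) holds. ∎

No force balance is required of $\mathring f$ in this corollary.

### 6.2 Consequence for the optimal control problem

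We finally return to the problem of [15]. For $f_d\in C_c^2(\mathbb R^6)$ and $\lambda_i\ge0$, its cost functional is
$$J(u)=\tfrac12\|f_u(T)-f_d\|_2^2+\sum_{i=1}^N\tfrac{\lambda_i}2\|u_i\|_{L^2([0,T])}^2.$$

**Corollary 6.4.** *Let the coil system be asymmetric and of rank at least two. Let $B\in L^2(0,T;W^{2,\beta})$ be any field with $\operatorname{supp}f_B(t)\subset\Omega\times\mathbb R^3$ for all $t$. Then*
$$\limsup_{b\to\infty,\ \lambda_1,\dots,\lambda_N\to0}\ \inf_{|u_i|\le b}J(u)\le\tfrac12\|f_B(T)-f_d\|_2^2.$$

**Proof.** Approximate $B$ in $L^2(0,T;W^{2,\beta})$ by smooth fields. By Proposition 2.1 and Gronwall's lemma, the solutions and their characteristics converge uniformly. Their supports therefore eventually lie over $\Omega$.

By Theorem 5.3 there are smooth currents $u$ for which $f_u(T)$ is arbitrarily close to $f_B(T)$. Each such $u$ is admissible for large $b$, and its penalty vanishes as the $\lambda_i$ tend to zero. ∎

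For rigorous magnetic confinement by prescribed singular fields, a question that our $L^2$ approximation does not address, see [7].
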